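# The p-value of the GSEA enrichment score: one Airy formula, from the centre to exponentially small tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The null distribution of the enrichment score of Gene Set Enrichment Analysis (GSEA) is usually obtained by simulation. An analytic formula for its p-value is proved here. It is the product of a normal tail and a universal Airy integral, both evaluated at quantities computed from the observed gene weights. As the gene set grows while remaining a small fraction of the genome, the relative error tends to zero uniformly, from p-values close to 1/2 down to p-values of any exponential order. The theorem concerns the original uncentered score under sampling without replacement, and allows irregular and unbounded weights. The same formula gives the tail of the Weighted Kolmogorov Smirnov (WKS) statistic.

## 1 Introduction

GSEA (Subramanian et al., 2005) tests whether a gene set is concentrated near one end of a ranked list. Thousands of sets are tested together, so decisions rest on very small p-values, and these are needed with small *relative* error. Charmpi and Ycart (2014) observed that the null distribution of the score is unknown, and regarded its centering as an obstacle to asymptotic results. They changed the centering, and proved a central limit theorem for the resulting WKS statistic. The aim of this paper is to find the p-value of the original score, and the tail of WKS beyond the central limit range.

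The $N$ ranked genes carry weights $w_1,\dots,w_N\ge0$ with mean 1. A gene set of size $n$ is coded by its indicator $\xi\in\{0,1\}^N$. The null hypothesis is:

> H0: the gene set is uniformly distributed among the subsets of size $n$.

Put $\rho=n/N$, $t_k=k/N$, and
$$G_k=\frac1N\sum_{i\le k}w_i,\qquad H_k=\sum_{i\le k}\xi_i,\qquad W_k=\sum_{i\le k}w_i\xi_i,\qquad W=W_N .$$
The running sum and the score are
$$R_k=\frac{W_k}{W}-\gamma_k+\nu\Big(\frac{H_k}{n}-t_k\Big),\qquad T=\max_kR_k, \tag{1}$$
with $T=0$ if $W=0$. Three choices are considered.

- $\gamma_k=t_k$ and $\nu=n/(N-n)$. Then $R_k=W_k/W-(k-H_k)/(N-n)$, the running sum of Subramanian et al.
- $\gamma_k=t_k$ and $\nu=0$. This is the form of GSEA used by Charmpi and Ycart.
- $\gamma_k=G_k$ and $\nu=0$. This is WKS.

The first two are called the GSEA scores. Under H0, $T$ concentrates around $d=\max_k(G_k-\gamma_k)$.

For constant weights, exact formulas are classical (Birnbaum and Tingey, 1951). For general weights, the available methods are multilevel Monte-Carlo, an exact algorithm for integer weights (Korotkevich et al., 2021; see also Golikov et al., 2026), and fitting a gamma law to simulated scores (Lachmann et al., 2022). Stojmirović and Yu (2010) obtained a saddlepoint formula after replacing the score by a sum of weights. General Gaussian approximations of maxima with relative error (Kuchibhotla et al., 2018; Wu et al., 2026) concern independent sums, and stop when $\log(1/p)$ reaches the order $n^{1/3}$.

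Throughout, $n\to\infty$ and $n/N\to0$, however slowly. The weights may depend on $N$.

**(W1)** There is a continuous, nonconstant, almost everywhere positive function $g$ on $(0,1)$ such that $w_i-g(t_i)\to0$, uniformly for $t_i$ in compact subsets of $(0,1)$. For every $\beta$, the averages $N^{-1}\sum_ie^{\beta w_i}$ are bounded.

Let $G(t)=\int_0^tg$. A second assumption is used only for GSEA thresholds close to $d$.

**(W2)** The function $G(t)-t$ has a unique maximizer $t^\circ$ on $[0,1]$. Near $t^\circ$, $g$ is $C^1$ and $w_i-g(t_i)=o(n^{-1/3})$ uniformly. Moreover $\kappa=-g'(t^\circ)>0$.

Both hold for rank weights, where $g(t)=2(1-t)$. By the law of the iterated logarithm for sample quantiles, they also hold almost surely for the absolute values of sorted independent standard normal scores. There $g(t)=\sqrt{\pi/2}\,|\Phi^{-1}(t)|$ is unbounded, and vanishes at $1/2$.

The formula is built as follows. Fix $x>d$. The quantity $Y_k=W(R_k-x)$ is a polynomial in $\xi$, so it can be evaluated at any $q\in[0,1]^N$. Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. The cost of reaching $x$ at position $k$ is
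$$K_k=\min\Big\{\mathcal E(q)=\sum_i\mathrm{kl}(q_i|\rho)\ :\ \sum_iq_i=n,\ Y_k(q)\ge0\Big\}, \tag{2}$$
with $\min\emptyset=\infty$. From any minimizer $q$ of (2), compute
$$\tau_k^2=\min_\beta\sum_iq_i(1-q_i)(\operatorname{logit}q_i-\beta)^2,\qquad h_k=\mathrm{kl}(q_{k+1}|q_k). \tag{3}$$
Set $K=\min_kK_k$, $r=\sqrt{2K}$, $\mathcal K=\{k:K_k\le K+r\}$, and
$$\lambda=r\sum_{k\in\mathcal K}\frac{h_k}{\tau_k}\,e^{K-K_k},\qquad z=(\lambda^2/\pi)^{1/3}. \tag{4}$$
The proof shows that these are well defined for large $n$. Finally, with $\mathrm{Ai}$ the Airy function, let
$$\mathcal A(z)=\frac{e^{z^3/12}}{2\pi}\int_{-\infty}^{\infty}\frac{e^{-izy}}{\mathrm{Ai}(iy)^2}\,dy . \tag{5}$$

**Theorem 1.1.** *Assume (W1), fix $\varepsilon>0$, and let $\bar\Phi=1-\Phi$ be the standard normal tail. Under H0,*
$$\mathbb P(T>x)=(1+o(1))\,\bar\Phi(r)\,\mathcal A(z), \tag{6}$$
*uniformly over each of the following ranges:*

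1. *$d+\varepsilon\le x\le1-\varepsilon$, for the GSEA scores;*
2. *$d+\varepsilon n^{-1/2}\le x\le1-\varepsilon$, for the GSEA scores, if (W2) holds;*
3. *$x_n\le x\le1-\varepsilon$, for WKS, if $g>0$ on $(0,1)$ and $\sqrt n\,x_n\to\infty$.*

As $\varepsilon$ decreases, the second range extends from p-values arbitrarily close to $1/2$ to p-values $e^{-Cn}$ with $C$ arbitrarily large. For $x$ away from $d$, the most likely crossing position need not be unique or nondegenerate. The two-sided score is treated in Corollary 2.8.

Formula (6) joins three different behaviours of GSEA. When $r\ll n^{1/6}$, a single position of the list accounts for the p-value. When $r\asymp n^{1/6}$, neighbouring positions contribute a nontrivial Airy factor. When $r\gg n^{1/6}$, many separate excursions contribute. These excursions are Poissonian rather than Brownian once $r\asymp\sqrt n$.

Several ideas in the proof are classical. The division into blocks comes from Pickands (1969) and Piterbarg (1996). Exponential tilting for boundary crossings was developed by Siegmund (1982) and Chan and Lai (2003), among others, and conditional saddlepoint approximation by Skovgaard (1987). The cube-root scale for a walk whose mean has a maximum appears in Daniels and Skyrme (1985). The Airy calculation rests on Groeneboom (1989), and the integral in (5) also occurs in Burgers turbulence (Frachebourg and Martin, 2000). What is added here is one formula valid through all three regimes, for a process that is inhomogeneous, conditioned and self-normalized.

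Section 2 contains the proofs. Section 3 discusses the computation of (6) and its statistical meaning.

## 2 Theoretical background

It is enough to prove (6) along sequences of thresholds, and subsequences may be extracted freely. In the same way, an estimate proved along all sequences of positions in a given region holds uniformly over that region. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\gamma(t)=t$ for GSEA and $\gamma(t)=G(t)$ for WKS. Then $d\to d_\infty=\max(G-\gamma)$. Assume $x\to x_\infty<1$. Four cases remain:

- **I.** $x_\infty>d_\infty$.
- **II.** WKS, with $x\to0$ and $nx^2\to\infty$.
- **III.** GSEA, with $x-d\to0$ and $n(x-d)^3\to\infty$.
- **IV.** GSEA, with $x-d\ge\varepsilon n^{-1/2}$ and $n(x-d)^3$ having a finite limit.

An *exceedance* is a position $j$ with $Y_j>0$. Thus $T>x$ exactly when there is an exceedance.

### 2.1 Two limiting constants

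**Lemma 2.1.** *Let $B$ be a two-sided standard Brownian motion. For $z>0$,*
$$\mathcal A(z)=\mathbb E\exp\sup_{s\in\mathbb R}\big(\sqrt2B(s)-|s|-s^2/z^3\big).$$
*The function $\mathcal A$ is continuous, $\mathcal A(0)=1$, and $\mathcal A(z)\sim\sqrt\pi\,z^{3/2}$ as $z\to\infty$.*

*Proof.* We use the following results of Groeneboom (1989, Section 3). There is a positive, bounded, continuous function $\phi$ with
$$\int e^{i\omega s}\phi(s)\,ds=\frac{2^{1/3}}{\mathrm{Ai}(i2^{-1/3}\omega)},\qquad \phi(s)\sim4se^{-2s^3/3}\quad(s\to+\infty).$$
The maximizer of $B(s)-s^2$ over $\mathbb R$ has density $\frac12\phi(s)\phi(-s)$. For real $a$, the location and value of $\max_{s\ge0}(B(s)-2as-s^2)$ have joint density
$$e^{2a^3/3-2ay}\,\psi(s,y)\,\phi(a+s),\qquad s,y>0,$$
where $\psi$ does not depend on $a$.

Let $F_a$ be the distribution function of this one-sided maximum. The maximizer of $B(s)+2as-s^2$ over $\mathbb R$ has density $\frac12\phi(s-a)\phi(a-s)$. The right half of this process has parameter $-a$, and its independent left half has parameter $a$. Computing the same density from the two halves gives, for almost every $s>0$,
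$$\int_0^\infty e^{2ay}\psi(s,y)F_a(y)\,dy=\tfrac12e^{2a^3/3}\phi(a-s).$$

Now take $a=2^{-4/3}z$. After scaling time by $8a^2$, the supremum in the lemma is $4a$ times the larger of two independent variables with law $F_a$. The expectation therefore equals
$$2\int_0^\infty\!\!\int_0^\infty e^{2a^3/3+2ay}\psi(s,y)\phi(a+s)F_a(y)\,dy\,ds=\tfrac12e^{4a^3/3}(\phi*\phi)(2a).$$
Fourier inversion turns the right side into (5). It is continuous in $a$, and equals 1 at $a=0$.

With $\phi_1(s)=e^{2s^3/3}\phi(s)$, the right side is also $\frac12\int e^{-4as^2}\phi_1(a+s)\phi_1(a-s)\,ds$. Since $\phi_1(s)\le C(1+|s|)$ and $\phi_1(s)\sim4s$, it is equivalent to $4\sqrt\pi a^{3/2}=\sqrt\pi z^{3/2}$. ∎

**Lemma 2.2.** *Let $\ell$ be a Lévy process without negative jumps, with $\mathbb Ee^{\ell(1)}=1$ and $\mathbb E\ell(1)=-\mathfrak h<0$. For $L>0$,*
$$\mathbb E\big(e^{\sup_{[0,L]}\ell}-e^{\sup_{[L,\infty)}\ell}\big)_+=\mathfrak hL .$$

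*Proof.* Let $F(S)=\mathbb Ee^{\sup_{[0,S]}\ell}$. By time reversal, $F(S)=\mathbb E\,e^{\ell(S)-\inf_{[0,S]}\ell}$. Negative levels are reached without overshoot, so optional stopping for $e^\ell$ gives
$$F(S)=1+\int_0^\infty e^v\,\mathbb E\big[e^{\ell(S)};\inf_{[0,S]}\ell\le-v\big]\,dv=1-\mathbb E\inf_{[0,S]}\ell .$$
By Doob's inequality, $F(S)=\mathfrak hS+O(\sqrt S)$. Independence of increments gives
$$F(S+L)-F(S)=\mathbb E\big(e^{\sup_{[0,L]}\ell}-e^{\sup_{[L,S+L]}\ell}\big)_+ .$$
As $S\to\infty$, this decreases to the expectation in the lemma. Its limit must be $\mathfrak hL$. ∎

### 2.2 The optimal tilt

By (W1), arrays bounded by $Ce^{Cw_i}$ are uniformly integrable. This justifies the passages from sums to integrals below. We also use the entropy inequality
$$v\cdot(q'-q)\le\sum_i\mathrm{kl}(q_i'|q_i)+\sum_iq_i(e^{v_i}-1-v_i). \tag{7}$$
The last sum also bounds $\log\mathbb Ee^{v\cdot(\xi-q)}$ when the $\xi_i$ are independent Bernoulli$(q_i)$ variables.

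For $t\in[0,1]$, define
$$a^t(u)=g(u)\big(\mathbb I_{u\le t}-x_\infty-\gamma(t)\big),\qquad\Psi_t(\theta)=\int_0^1e^{\theta a^t},\qquad I(t)=-\inf_{\theta\ge0}\log\Psi_t(\theta).$$
The function $I$ is lower semicontinuous. We have $\int a^t\le0$, and $I(t)>0$ when this inequality is strict.

Call $t$ *regular* if $t>0$ and $x_\infty+\gamma(t)<1$. Then $a^t$ takes both signs, and $\Psi_t$ has a unique minimizer $\theta(t)\ge0$. Let $f^t$ be the probability density proportional to $e^{\theta(t)a^t}$. It satisfies $\int a^tf^t=0$ and $\int f^t\log f^t=I(t)$. Put $m(t)=\int gf^t$ and $f^+=f^t(t+)$. Define
$$\mathfrak h=f^+\,\frac{e^{\theta(t)g(t)}-1-\theta(t)g(t)}{\theta(t)^2},$$
read as $g(t)^2/2$ when $\theta(t)=0$.

**Lemma 2.3.**

*(i) Let $F\subset[0,1]$ be closed and $\iota<\min_FI$. For large $n$, $K_k\ge n\iota$ whenever $t_k\in F$, and an exceedance at such a position has probability at most $e^{-n\iota}$ in total.*

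*(ii) In case I, every point $t$ of the compact set $\mathcal T=\operatorname{argmin}I$ is regular, and satisfies $\theta(t)>0$, $g(t)>0$ and*
$$f^+\big(e^{\theta(t)g(t)}-1\big)=\theta(t)\,m(t)\,\gamma'(t). \tag{8}$$

*(iii) In case I, suppose a density $f$ satisfies $\int f\log f\le\min I$ and $\int a^uf\ge0$. Then $u\in\mathcal T$ and $f=f^u$. In particular, $\int a^uf^t<0$ for $t\in\mathcal T$ and $u\ne t$.*

*Proof.* (i) For $t\in F$, choose $\theta\geq0$ with $\Psi_t(\theta)<e^{-\iota}$. For small $\varepsilon'$, let
$$a_i'=w_i\big(\mathbb I_{t_i\le t+\varepsilon'}-x_\infty-\gamma(t)+\varepsilon'\big).$$
Then $\Psi=N^{-1}\sum e^{\theta a_i'}$ has a limit below $e^{-\iota}$. For $t_k$ in a neighbourhood of $t$ and large $n$, we have $Y_k(q)\le a'\cdot q$ whenever $\sum q_i=n$.

Inequality (7) with base point $(\rho,\dots,\rho)$ and $v_i=\theta a_i'-\log\Psi$ gives $K_k\ge-n\log\Psi$. Exponential moments without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4), so $\mathbb P(a'\cdot\xi\ge0)\le\Psi^n$. Finitely many neighbourhoods cover $F$.

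(ii) Let $\bar t$ solve $\gamma(\bar t)=1-x_\infty$. Then $I=\infty$ on $\{0\}\cup(\bar t,1]$, and $I(\bar t)=-\log\bar t$. For $t<\bar t$,
$$\Psi_t(\theta)\ge t+\theta\,(\gamma(\bar t)-\gamma(t))\,G(t)+\int_{\bar t}^1e^{-\theta g}.$$
Take $t$ close to $\bar t$. Since $\gamma'(\bar t)>0$, the second term exceeds $2(\bar t-t)$ when $\theta$ is above a fixed constant. The third term does so when $\theta$ is below that constant. Hence $I(t)<I(\bar t)$, and all minimizers are regular.

On $(0,\bar t)$ we have $\theta(t)>0$, and the envelope theorem gives
$$I'(t)=\theta(t)m(t)\gamma'(t)-f^+\big(e^{\theta(t)g(t)}-1\big).$$
This proves (8), which forces $g(t)>0$.

(iii) Jensen's inequality gives $\log\Psi_u(\theta)\ge\theta\int a^uf-\int f\log f\ge-\min I$. So $u\in\mathcal T$. Equality holds at $\theta(u)$, which forces $f=f^u$. Finally, $f^t$ has exactly one discontinuity in $(0,1)$, a downward jump at $t$. So $f^t\ne f^u$ for $u\ne t$. ∎

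In the rest of this subsection and in the next, $k$ is a sequence of *reference positions* with $t_k\to t$ regular. Let $q$ be a minimizer in (2), and put
$$m=W(q)/n,\qquad y_j=x+\gamma_j-\nu\big(H_j(q)/n-t_j\big).$$
The gradient of $Y_k$ at $q$ has coordinates
$$a_i=w_i(\mathbb I_{i\le k}-y_k)+\nu m\,\mathbb I_{i\le k}.$$

**Lemma 2.4.** *For large $n$, $Y_k(q)=0$ and*
$$\operatorname{logit}q_i=\operatorname{logit}\rho+\alpha+\theta a_i\quad\text{with }\theta=\theta_k>0. \tag{9}$$
*Moreover $\theta\to\theta(t)$, $m\to m(t)$, $K_k/n\to I(t)$ and $\alpha\to I(t)$. With $b=\theta\sqrt n$,*
$$\tau_k^2\sim b^2\int(a^t)^2f^t,\qquad\text{and}\qquad h_k\sim\mathfrak h\,b^2/N\ \text{ if }g(t)>0 .$$
*If $\theta(t)=0$, then*
$$\frac{q_i}\rho=1+\theta a_i+o(\theta)e^{Cw_i},\qquad\theta\sim\frac{x-G_k+\gamma_k}{\int(a^t)^2},\qquad2K_k\sim\tau_k^2 . \tag{10}$$

*Proof.* The vector $q_i'=(n/k)\mathbb I_{i\le k}$ is feasible, and $\mathcal E(q')=O(n)$. Hence $K_k=O(n)$, and $m=O(1)$ by (7). The function $\mathcal E$ is convex and its free minimizer $(\rho,\dots,\rho)$ is not feasible, so $Y_k(q)=0$. It follows that $a\cdot q=\nu mH_k(q)=o(n)$, whereas $a\cdot q'\ge cn$.

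The vector $q$ still minimizes $\mathcal E$ when the constraint $Y_k\ge0$ is replaced by its linearization at $q$. Indeed, a better point could be mixed with $q'$ to make the linearized constraint strict. A short step from $q$ towards that mixture would then contradict (2).

Convex duality now gives (9) with $\theta\ge0$ and $\theta\,a\cdot(q'-q)\le\mathcal E(q')$. Thus $\theta$ is bounded. It is nonzero because $q$ is not constant. The equation $\sum q_i=n$ then bounds $\alpha$, so that $q_i\le C\rho e^{Cw_i}$.

Since $\rho\to0$, each limit point of $(\alpha,\theta)$ satisfies $\int e^{\alpha+\theta a^t}=1$ and $\int a^te^{\theta a^t}=0$. This identifies it as $(I(t),\theta(t))$. The assertions on $m$, $K_k$ and $\tau_k$ follow by substitution. For $h_k$, use $a_k-a_{k+1}\to g(t)$ and $q_{k+1}\sim\rho f^+$.

If $\theta(t)=0$, then $N^{-1}\sum a_i\to0$. Expanding (9) in $\sum q_i=n$ gives $\alpha=o(\theta)$, hence the first formula of (10). The second follows from
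$$n(x-G_k+\gamma_k)=Y_k(q)-Y_k(\rho,\dots,\rho)\sim n\theta\int(a^t)^2 .$$
The third is the quadratic expansion of $\mathcal E$. ∎

The increments of the tilted mean path will be needed. Write $\gamma_i'=N(\gamma_i-\gamma_{i-1})$. Then
$$Y_i(q)-Y_{i-1}(q)=w_iq_i-\rho m\gamma_i'+\nu m(q_i-\rho). \tag{11}$$
When $\theta(t)=0$, (10) turns the right side into
$$\rho\Big[w_i-\gamma_i'+\theta\Big(w_ia_i-\gamma_i'\int ga^t\Big)+o(\theta)e^{Cw_i}\Big]. \tag{12}$$
In that case $\int(a^t)^2=\sigma^2(t):=\Sigma(t,t)$, where
$$\Sigma(t,u)=\int_0^1g^2\,\big(\mathbb I_{[0,t]}-G(t)\big)\big(\mathbb I_{[0,u]}-G(u)\big)$$
is the covariance of the limit process of Charmpi and Ycart.

### 2.3 Change of measure

Under $\mathbb P_k$, let the $\xi_i$ be independent Bernoulli$(q_i)$ variables. Define
$$\eta=\xi-q,\qquad U=\theta\,a\cdot\eta,\qquad p_k=\frac{e^{-K_k}}{\sqrt{2\pi}\,\tau_k},\qquad\mu(E)=2\pi\sqrt n\,\tau_k\,\mathbb P_k(E,\,H_N=n).$$
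The null law is the Bernoulli$(\rho)$ product law conditioned on $H_N=n$, an event of probability $\sim(2\pi n)^{-1/2}$. On that event its likelihood ratio to $\mathbb P_k$, before conditioning, is $e^{-K_k-U}$. So, uniformly in $E$,
$$\mathbb P(E)=(1+o(1))\,p_k\int_Ee^{-U}d\mu . \tag{13}$$

**Lemma 2.5.** *Suppose $\tau_k\to\tau_\infty\in(0,\infty]$.*

*(i) If $E$ depends only on the odd coordinates, or only on the even ones, then $\mu(E,U\in J)\le C\,\mathbb P_k(E)$ for all intervals $J$ of length 1.*

*(ii) If $E$ depends only on a window of $o(N)$ coordinates around $k$, then for each bounded interval $J$,*
$$\mu(E,U\in J)=\mathbb P_k(E)\int_Je^{-v^2/(2\tau_\infty^2)}dv+o(1).$$

*Proof.* Let $(S_1,S_2)=\sum(a_i\eta_i,\eta_i)$, summed over one parity class or over the complement of the window. By Lyapunov's theorem, $(S_1,S_2)/\sqrt n$ tends to a normal law, whose density is denoted $\varphi$. Its covariance is $\operatorname{diag}(\int(a^t)^2f^t,1)$, halved in the case of a parity class.

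The characteristic function of $(S_1,S_2)$ has modulus at most
$$\exp\Big(-\sum q_i(1-q_i)\big(1-\cos(\omega_1a_i+\omega_2)\big)\Big).$$
By (W1), $a^t$ is continuous and nonconstant on some compact interval in $(0,1)\setminus\{t\}$. Keep only the indices in that interval. For each $\Omega$, this gives the bound $e^{-c_\Omega n|\omega|^2}$ on $[-\Omega,\Omega]\times[-\pi,\pi]$.

We now apply the argument of Stone (1965). Let $\psi$ be integrable with compactly supported Fourier transform. Inversion and dominated convergence give
$$n\,\mathbb E_k[\psi(S_1-v_1);S_2=v_2]=\varphi(v_1/\sqrt n,v_2/\sqrt n)\int\psi+o(1),$$
uniformly in real $v_1$ and in $v_2$ on the lattice of $S_2$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close. So the formula also holds for such indicators.

For (i), condition on the parity class that determines $E$, and apply the formula to the other class. The conditional probability of $\{U\in J,H_N=n\}$ is at most $C/(\theta n)$.

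For (ii), condition on the window, and sum the formula over subintervals of $J/\theta$. The contributions of the window to the two sums are $o(\sqrt n)$ in probability, so bounded convergence concludes. ∎

Part (i) carries maximal inequalities over from $\mathbb P_k$ to $\mu$: each sum is split into its odd and even parts. Call a variable $V$ *tame* if, for large $n$,
$$\mu(V>v,\,U\in J)\le Ce^{-2v}\quad\text{for all }v\ge0\text{ and all unit intervals }J.$$
Summing over unit intervals shows that a tame $V$ satisfies
$$\mathbb P(U+V>0)\le Cp_k,\qquad\int_{U+V>0,\ |U|>L}e^{-U}d\mu\le Ce^{-L}. \tag{14}$$
So for events contained in $\{U+V>0\}$, limits in (13) can be computed on bounded ranges of $U$. There, by part (ii), $U$ is asymptotically independent of the window.

Next we expand the whole path around $q$. Write $\Delta_j=|t_j-t_k|$, and use a tilde for sums evaluated at $\eta$. Exactly,
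$$Y_j(\xi)=Y_j(q)+\tilde W_j+\nu m\tilde H_j-y_j\tilde W+\nu\tilde W\tilde H_j/n .$$
Fix $\Delta_0>0$ with $[t-2\Delta_0,t+2\Delta_0]\subset(0,1)$. Let $D_j=\theta Y_j(q)$, so that $D_k=0$. For $j\ge k$, put
$$M_j=\theta\sum_{k<i\le j,\ \Delta_i\le\Delta_0}(w_i+\nu m)\,\eta_i .$$
For $j<k$, let $M_j$ be minus the corresponding sum over $j<i\le k$. Finally let
$$\chi=n^{-1/2}\max_j(|\tilde W_j|+|\tilde H_j|),\qquad\Gamma=\min(\chi^2,\sqrt n\,\chi).$$
We have $|y_j-y_k|\le C\Delta_j$, and $|\tilde H_j|\le n$ when $H_N=n$. On that event, therefore,
$$\theta Y_j=U+D_j+M_j+Q_j,\qquad|Q_j|\le Cb\Delta_j\chi+C\nu\Gamma . \tag{15}$$

The bound on exponential moments stated after (7) shows that, for bounded $\beta\theta$,
$$\exp(\beta M_j-C\beta^2b^2\Delta_j)\ \text{ is a }\mathbb P_k\text{-supermartingale on each side of }k. \tag{16}$$
This also holds for the odd and even parts of $M_j$. The same bound, with Doob's inequality and Lemma 2.5(i), gives
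$$\mu(\Gamma>v,\,U\in J)\le Ce^{-cv}. \tag{17}$$

We shall often use the following consequence.

**(★)** *Consider a window on which $b^2\Delta_j=O(1)$, $b\Delta_j=o(1)$ and $D_j\le C$. Then the maximum of $\theta Y_j-U$ over the window is tame. The maximum of $|Q_j|$ over the window tends to zero in $\mu$-measure on bounded ranges of $U$.*

Indeed, $|Q_j|\le o(1)(1+\Gamma)$ on such a window. By (16), the maximum of each parity part of $M_j$ has bounded exponential moments of every order.

### 2.4 GSEA thresholds close to $d$

This subsection concerns cases III and IV. Here $g(t^\circ)=1$ and $\theta(t^\circ)=0$, while $I>0$ away from $t^\circ$. By Lemmas 2.3(i) and 2.4, $t_j\to t^\circ$ uniformly for $j\in\mathcal K$. Put
$$\sigma=\sigma(t^\circ),\quad\vartheta=\frac{x-d}{\sigma^2},\quad\delta=\max(\vartheta,n^{-1/3}),\quad t^*=t^\circ+\frac\vartheta\kappa\Big(\frac12-G(t^\circ)-\int ga^{t^\circ}\Big),$$
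and $k^*=\lfloor Nt^*\rfloor$. Note that $\delta^2=o(\vartheta)$.

**The drift.** Take a reference position with $t_k-t^\circ=O(\delta)$. By (W2), for all $j$,
$$(G_j-t_j)-(G_k-t_k)\le-c\Delta_j^2+C\delta\Delta_j .$$
Hence $d-(G_k-t_k)=O(\delta^2)$, and $\theta\sim\vartheta$ by (10). For $t_i-t^\circ=O(\delta)$, the bracket in (12) equals
$$-\kappa(t_i-t^*)+\vartheta\big(\mathbb I_{i\le k}-\tfrac12\big)+o(\delta).$$
Summing gives, for $\Delta_j=O(\delta)$,
$$D_j=-\frac{n\vartheta}2\Big[\kappa(t_j-t^*)^2-\kappa(t_k-t^*)^2+\vartheta\Delta_j+o(\delta)\Delta_j\Big]. \tag{18}$$
For arbitrary $j$, the terms of (12) that involve $\theta$ sum to $O(n\vartheta\Delta_j)$. So there is $c_0>0$ such that, for all large $A$,
$$D_j\le-4c_0n\vartheta\Delta_j^2\qquad\text{when }\Delta_j\ge A\delta . \tag{19}$$

**Distant positions.** We have both $b\Delta_j\chi\le\varepsilon'n\theta\Delta_j^2+\theta\chi^2/\varepsilon'$, for any $\varepsilon'>0$, and $b\Delta_j\chi\le\theta\sqrt n\chi$. Since $\theta,\nu\to0$, it follows that $|Q_j|\le2c_0n\vartheta\Delta_j^2+o(1)\Gamma$. Hence
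$$\max_{\Delta_j\ge A\delta}(\theta Y_j-U)\le V_A+o(1)\Gamma,\qquad V_A=\max_{\Delta_j\ge A\delta}\big(M_j-2c_0n\vartheta\Delta_j^2\big).$$
Apply (16) to each parity part, with half of the drift and $\beta=8\delta/\vartheta\ge8$. Because $n\delta^3\ge1$, for large $A$ and $\Delta_j\ge A\delta$ we have
$$\beta c_0n\vartheta\Delta_j^2-C\beta^2b^2\Delta_j\ge4c_0A^2 .$$
The maximal inequality and Lemma 2.5(i) give
$$\mu(V_A>v,\,U\in J)\le Ce^{-4v-4c_0A^2},\qquad v\ge0 . \tag{20}$$
In particular, the maximum of $\theta Y_j-U$ over $\Delta_j\ge A\delta$ is tame.

**The costs.** Let $t_j\to t^\circ$, and let $q''$ be a minimizer for $K_j$. Put $\mathcal D=\sum\mathrm{kl}(q_i''|q_i)$. Expansion (15) is algebraic, so it can be evaluated at $\xi=q''$, where $Y_j=0$. This gives
$$K_j-K_k=\mathcal D+U=\mathcal D-D_j-M_j-Q_j .$$
Inequality (7) implies $\Gamma\le C\mathcal D$. Here $\chi=O(\sqrt n)$, so $\chi^2\le C\mathcal D$. For fixed $\varepsilon'\in(0,1)$, (15) and (7) then give
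$$|Q_j|\le\varepsilon'\mathcal D+C_{\varepsilon'}b^2\Delta_j^2,\qquad M_j\le(1-\varepsilon')\mathcal D+\frac{1+o(1)}{2(1-\varepsilon')}\,b^2\Delta_j .$$
Therefore $K_j-K_k\ge-D_j-(\frac12+o(1))b^2\Delta_j$.

From now on take $k=k^*$. Insert (18) in the last inequality, and then exchange the roles of $j$ and $k$. This proves the first relation below. Inserting (19) proves the second.
$$\begin{aligned}K_j-K_{k^*}&=\tfrac12\kappa n\vartheta\Delta_j^2+o(n\vartheta\delta^2)&&\text{if }\Delta_j=O(\delta),\\ K_j-K_{k^*}&\ge c_0n\vartheta\Delta_j^2&&\text{if }A\delta\le\Delta_j=o(1).\end{aligned} \tag{21}$$
Thus $K=K_{k^*}+o(n\vartheta\delta^2)$, and $r\sim\tau_{k^*}\sim\sigma\vartheta\sqrt n$. Lemma 2.4 and (W2) give, uniformly for $j\in\mathcal K$,
$$\frac{rh_j}{\tau_j}\sim\frac{n\vartheta\theta_j}{2N},\qquad\theta_j\le C(\vartheta+\Delta_j^2). \tag{22}$$

**Proof of Theorem 1.1 in case IV.** Let $\zeta^3=\lim n\vartheta^3/(2\kappa)$. Here $\delta\asymp n^{-1/3}$ and $K=K_{k^*}+o(1)$.

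First we check that $z\to\zeta$. If $\zeta>0$, use the variable $s=n\vartheta^2(t_j-t^*)/2$. By (21), (22) and dominated convergence,
$$\lambda\to\int e^{-s^2/\zeta^3}ds=\sqrt\pi\,\zeta^{3/2}.$$
If $\zeta=0$, the same relations give
$$\lambda\le C\big(n\vartheta^2\delta+(n\vartheta^3)^{1/2}+(n\vartheta)^{-1/2}\big)\to0 .$$

Now let $V=\max_j\theta Y_j-U$, so that $\{T>x\}=\{U+V>0\}$. By (★) and (20), $V$ is tame. On the window $\Delta_j\le A\delta$, use (18) and the invariance principle for independent sums under $\mathbb P_k$. If $\zeta>0$, then $D_j+M_j$ converges in law to $\sqrt2B(s)-|s|-s^2/\zeta^3$. If $\zeta=0$, it converges to 0. Let $V_\infty$ be the supremum of the limit over $\mathbb R$.

Since $D_k+M_k=0$, (20) shows that positions outside the window have a vanishing effect on $V$ as $A\to\infty$. So (13), (14) and Lemma 2.5(ii) give
$$\frac{\mathbb P(T>x)}{p_{k^*}}\to\mathbb E\int_{-V_\infty}^\infty e^{-v-v^2/(2\tau_\infty^2)}\,dv .$$
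If $\tau_\infty=\infty$, the limit is $\mathcal A(\zeta)$ by Lemma 2.1, and $p_{k^*}\sim\bar\Phi(r)$. If $\tau_\infty<\infty$, then $\zeta=0$ and $r\to\tau_\infty$. Completing the square gives $\mathbb P(T>x)\to\bar\Phi(\tau_\infty)$. Both statements are (6). ∎

### 2.5 The last exceedance

It remains to treat cases I–III, in which $r\to\infty$. Call a sequence $k$ *critical* if

- in case I, $t_k$ tends to a point of $\mathcal T=\operatorname{argmin}I$;
- in case II, $t_k$ tends to a point of $\mathcal T=\operatorname{argmax}\sigma^2(\cdot)$, a compact subset of $(0,1)$;
- in case III, $t_k=t^*+o(\vartheta)$.

For such a sequence, $b\asymp\sqrt n(x-d)\to\infty$ and $\mathfrak h>0$.

**Lemma 2.6.** *Let $k$ be critical. Let $\mathcal B=\{k,\dots,k'\}$, with $b^2\Delta_{k'}\to L\in(0,\infty)$. Then $p_j\sim p_k$ uniformly on $\mathcal B$, and*
$$\mathbb P(\text{the last exceedance lies in }\mathcal B)\sim\mathfrak hL\,p_k\sim\sum_{j\in\mathcal B}h_jp_j .$$

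*Proof.* For $j\ge k$, write $s_j=b^2\Delta_j$. We first show that
$$D_j=-\mathfrak hs_j+o(1)\ \text{ for bounded }s_j,\qquad D_j\le-cs_j\ \text{ for all }j\ge k. \tag{23}$$

In case I, (11) and (8) show that, for $i>k$ and $t_i\to t$,
$$\frac{Y_i(q)-Y_{i-1}(q)}{\rho}\to g(t)f^+-m(t)\gamma'(t)=-\theta(t)\,\mathfrak h .$$
This proves (23) on a small neighbourhood of $t$. Beyond it, $Y_j(q)/n-\int a^{t_j}f^t\to0$ uniformly. The integral is continuous in $t_j$, and negative by Lemma 2.3(iii).

In case II, the equation $(\sigma^2)'(t)=0$ reads $2\int ga^t=g(t)(1-2G(t))$. So for $i>k$ and $t_i\to t$, the increment (12) is $-\rho\theta(g(t)^2/2+o(1))$. Summing (12) also gives, uniformly,
$$D_j/b^2=\Sigma(t,t_j)-\Sigma(t,t)+o(1).$$
For $u\ne t$, we have $\Sigma(t,u)<\Sigma(t,t)$, by the Cauchy–Schwarz inequality and the maximality of $\sigma(t)$.

In case III, (23) follows from (18) and (19), since $\delta=\vartheta$ and $b^{-2}=o(\vartheta)$.

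On bounded ranges of $s$, the process $D_j+M_j$ therefore converges in law under $\mathbb P_k$ to a Lévy process $\ell$. In cases II and III, the invariance principle gives $\ell(s)=g(t)B(s)-\mathfrak hs$. In case I, the Poisson limit theorem applies because $\rho\to0$. Then $\ell(s)+\mathfrak hs$ is a compensated Poisson process with jump $\theta(t)g(t)$ and rate $f^+/\theta(t)^2$. In every case $\ell$ has no negative jumps, and $\mathbb Ee^{\ell(s)}=1$.

Let $s_j\to s<\infty$. By (★), (13), (14) and Lemma 2.5(ii),
$$\mathbb P(Y_j>0)\sim p_k\,\mathbb Ee^{\ell(s)}=p_k .$$
Taking $j$ itself as the reference position gives $\mathbb P(Y_j>0)\sim p_j$. Hence $p_j\sim p_k$. Lemma 2.4 then gives $\sum_{\mathcal B}h_jp_j\sim\mathfrak hLp_k$.

Finally, restrict $U$ to a bounded range, as (★) and (14) allow. By (17), $\chi$ may also be taken bounded, outside a set of arbitrarily small $\mu$-measure. Then $|Q_j|\le o(1)(1+s_j)$ for all $j\ge k$. Use (23), (16) with a small $\beta$, and Lemma 2.5(i). They show that the set where some $j$ with $s_j\ge S$ is an exceedance has $\mu$-measure $O(e^{-cS})$.

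Letting $n\to\infty$ and then $S\to\infty$, the required probability divided by $p_k$ tends to
$$\int_{\mathbb R}e^{-v}\,\mathbb P\Big(\sup_{[0,L]}\ell>-v\ge\sup_{[L,\infty)}\ell\Big)\,dv .$$
By Lemma 2.2, this equals $\mathfrak hL$. ∎

Cut the list into consecutive blocks of $\lceil N/(n(x-d)^2)\rceil$ positions. For $\varepsilon'>0$, let $\mathcal N(\varepsilon')$ be the union of the blocks that come within $\varepsilon'$ of $\mathcal T$ in cases I and II, and within $\varepsilon'\vartheta$ of $t^*$ in case III. Put $p_*=e^{-K}/(\sqrt{2\pi}\,r)$, so that
$$\sum_{k\in\mathcal K}h_kp_k=\lambda p_* .$$

**Lemma 2.7.** *Fix $\varepsilon'>0$. For large $n$, the minimizers of $K_k$ lie in $\mathcal N(\varepsilon')$. Both the probability of an exceedance outside $\mathcal N(\varepsilon')$ and the sum of $h_kp_k$ over $\mathcal K\setminus\mathcal N(\varepsilon')$ are $O(p_*)$.*

*Proof.* In case I, Lemmas 2.3(i) and 2.4 give $K/n\to\min I$ and $\mathcal K\subset\mathcal N(\varepsilon')$. They also bound the probability by $e^{-K-cn}$.

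In case II, first consider the ends of the list. Fix a large $L$. We claim that, for small $\varepsilon''$, positions with $t_k\notin[\varepsilon'',1-\varepsilon'']$ have $K_k\ge Lnx^2$, and contain an exceedance with probability at most $Ce^{-Lnx^2}$.

For the first claim, $Y_k$ is linear with coefficients $w_i(\mathbb I_{i\le k}-G_k-x)$. These have mean $-x$, and their mean square is arbitrarily small. Apply (7) as in Lemma 2.3(i), with $\theta=2Lx$.

For the second claim, centre all sums at $(\rho,\dots,\rho)$, so that $Y_k=\tilde W_k-G_k\tilde W-xW$. For large $n$, an exceedance with $t_k\le\varepsilon''$ forces
$$|\tilde W|>\frac{nx}{5G(\varepsilon'')}\qquad\text{or}\qquad\max_{t_k\le\varepsilon''}\tilde W_k>\frac{nx}4 .$$
Split the sums by parity. By Stirling's formula, conditioning the Bernoulli$(\rho)$ law on $H_N=n$ multiplies the probability of an event depending on one parity by at most a constant. Doob's exponential inequality, with parameters $x$ and $16Lx$ respectively, now gives the bound. Here we use $N^{-1}\sum_{t_i\le\varepsilon''}e^{Cw_i}\le C\sqrt{\varepsilon''}$. The other end is symmetric.

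On $[\varepsilon'',1-\varepsilon'']$, (10) gives $K_k\sim nx^2/(2\sigma^2(t_k))$ uniformly. So $K_k\ge K+cnx^2$ outside $\mathcal N(\varepsilon')$, and $\mathcal K\subset\mathcal N(\varepsilon')$. By (12), (★) and (14), an interior block starting at $k$ contains an exceedance with probability at most $Cp_k$. There are $O(nx^2)$ blocks, which settles case II.

In case III, measure distances from $k^*$. By (20) and (14), exceedances with $\Delta_j\ge A\vartheta$ have probability $O(p_{k^*})=O(p_*)$. There are $O(n\vartheta^3)$ other blocks outside $\mathcal N(\varepsilon')$. By (18), (★), (14) and (21), each contains an exceedance with probability at most $Cp_*e^{-cn\vartheta^3}$. Relation (21) also locates the minimizers. With (22), it bounds the remaining sum by
$$Cp_*\,n\vartheta\int_{\varepsilon'\vartheta/2}^\infty(\vartheta+\Delta^2)e^{-cn\vartheta\Delta^2}d\Delta=o(p_*).\qquad∎$$

**Proof of Theorem 1.1 in cases I–III.** By Lemma 2.7, a minimizer $k$ of $K_k$ is critical along subsequences, and $p_k\asymp p_*$. Apply Lemma 2.6 at this position. On the corresponding block, $K_j=K+o(1)$, so the block lies in $\mathcal K$ and $\lambda\ge cL$. Since $L$ is arbitrary, $\lambda\to\infty$.

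The two quantities in Lemma 2.7 are thus $o(\lambda p_*)$. They remain so if $\varepsilon'=\varepsilon'_n$ tends to zero slowly enough. Every sequence of blocks in $\mathcal N(\varepsilon_n')$ is critical along subsequences, so Lemma 2.6 applies to these blocks uniformly.

Positions in $\mathcal N(\varepsilon'_n)\setminus\mathcal K$ contribute at most $Cr^2e^{-r}p_*$ to $\sum h_kp_k$. Decomposing $\{T>x\}$ according to the block of the last exceedance gives
$$\mathbb P(T>x)\sim\sum_{k\in\mathcal K}h_kp_k=\lambda p_* .$$
Finally $p_*\sim\bar\Phi(r)$, and $\lambda=\sqrt\pi z^{3/2}\sim\mathcal A(z)$ by Lemma 2.1. ∎

### 2.6 The two-sided score

Reversing the list changes $T$ into $T^-=\max_k(-R_k)$. Quantities computed from the reversed list are marked with a minus sign.

**Corollary 2.8.** *Suppose the thresholds lie in a range of Theorem 1.1 for both orders of the list, and $\min(r,r^-)\to\infty$. Then*
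$$\mathbb P\big(\max_k|R_k|>x\big)\sim\bar\Phi(r)\mathcal A(z)+\bar\Phi(r^-)\mathcal A(z^-).$$

*Proof.* Assume $r\le r^-$. We show that $\mathbb P(T>x,T^->x)=o(\mathbb P(T>x))$. Take a critical reference position, or $k^*$ in case IV. For bounded $\chi$, we have $R_j(\xi)=R_j(q)+O(n^{-1/2})$ uniformly in $j$. By (14) and (17), applied to each block in cases I–III, it suffices to prove
$$\sqrt n\,\min_j\big(R_j(q)+x\big)\to\infty .$$

In case I, $r\le r^-$ implies $\min I^-\ge\min I>0$. Suppose the limiting path under $f^t$ reached $-x_\infty$. Lemma 2.3(iii) would then identify $f^t$ with an optimal density for the reversed list. Such a density jumps upwards in the original order, whereas $f^t$ jumps downwards.

In case II, $R_j(q)/x=\Sigma(t,t_j)/\Sigma(t,t)+o(1)$. This stays bounded away from $-1$, by the strict Cauchy–Schwarz inequality.

In cases III and IV, (10) gives $R_j(q)=G_j-t_j+\vartheta(\Sigma(t^\circ,t_j)+o(1))$. Only sequences $t_j\to u$ with $u-G(u)=x_\infty$ need attention. The reversed list is then also in case III or IV, and
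$$x+G_j-t_j\ge x-d^-\sim\frac{r^-\sigma(u)}{\sqrt n}\ge(1+o(1))\,\vartheta\,\sigma(t^\circ)\sigma(u).$$
Since $|\Sigma(t^\circ,u)|<\sigma(t^\circ)\sigma(u)$ and $\sqrt n\vartheta\to\infty$, the claim follows. ∎

## 3 Statistical application

### 3.1 Implementation

Formula (6) uses only $n$, $x$ and the observed weights. The profile $g$ enters the assumptions but never has to be estimated. The p-value is computed as follows.

1. Solve (2). For $\nu=0$ this is a convex problem, and (9) reduces it to two equations in $(\alpha,\theta)$. For the score of Subramanian et al., the four unknowns are $(\alpha,\theta,m,y_k)$.
2. Compute $\tau_k$ and $h_k$ for $k\in\mathcal K$, then $r$ and $z$.
3. Return $\bar\Phi(r)\mathcal A(z)$.

The function $\mathcal A$ does not depend on the data and can be tabulated once. The costs $K_k$ should be computed from the actual weights. Replacing them by $nI(t_k)$ may change the exponent by an unbounded amount.

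### 3.2 Comparison of GSEA and WKS

Under (W1) and (W2), the theorem gives, for each fixed $v>0$,
$$\mathbb P\big(\sqrt n\,(T-d)>\sigma(t^\circ)v\big)\to\bar\Phi(v).$$
To first order, the uncentered score therefore reads the process of Charmpi and Ycart at the single point $t^\circ$, where the weight equals its mean. WKS uses the supremum of that process.

This reduction to one point has a narrow range. Since $\mathcal A(z)>1$ for $z>0$, the approximation $\bar\Phi(r)$ has vanishing relative error if and only if $r=o(n^{1/6})$. In case IV,
$$z=\frac{r\,n^{-1/6}}{\sigma(t^\circ)(2\kappa)^{1/3}}+o(1).$$
For rank weights, $t^\circ=1/2$, $\sigma^2(t^\circ)=1/6$ and $\kappa=2$. With $n=100$ and $r=2$, the leading term is about $1.4$. Ordinary set sizes and significance levels thus fall in the zone where the Airy factor is needed.

## 4 Conclusion

The GSEA score has a sharp asymptotic theory without any change of centering. One formula gives its p-value with vanishing relative error, from the centre of the distribution to every exponential scale. The same formula gives the tail of WKS.

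The result has three limits. No rate of convergence is proved, and accuracy for small gene sets has not been assessed numerically here. The sampling fraction must tend to zero. Finally, the null hypothesis is that of a random gene set, as in preranked GSEA; permutation of phenotypes is not covered.
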